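# How Large Must a Self-Play Population Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the self-play method of Zhong, Zhou and Peng, $n$ agents are trained together, each against the population member that beat it most often in the latest tournament. The existing analysis replaces the population by idealized candidate sets, such as a fine cover of the strategy space. We determine how many agents the method itself needs in bilinear win/lose games. Let $r$ be the largest multiplicity of a nonzero singular value of the payoff matrix restricted to the equilibrium faces. For a range of decaying learning rates, the current population mean converges almost surely to a Nash equilibrium if and only if $2(n-1)\ge r$. Two agents therefore suffice for almost every game, even with one evaluation game per pairing. Sampling noise drives the convergence, and exact evaluation can destroy it. The individual agents can remain exploitable forever, however large the population is. Adding a vanishing pull toward the mean removes both obstacles: two agents then converge individually in every game.

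**Keywords:** self-play, population size, zero-sum game, last-iterate convergence

## 1 Introduction

Self-play trains a policy on games against other policies from the same run, and its behavior depends on how these opponents are picked. If the opponent is always the newest policy, gradient dynamics can circle a mixed equilibrium indefinitely [2].

Zhong, Zhou and Peng [1] proposed an adversarial alternative. They maintain $n$ pairs of policies $(x_i,y_i)$ and estimate all payoffs $f(x_i,y_j)$ in a tournament. Each policy then takes a gradient step against its hardest opponent. Populations of two to eight agents worked well in their experiments.

Their convergence theorems concern a variant in which opponents come from candidate sets that are *assumed* to expose every exploitable policy. They note that an $\epsilon$-cover would provide this, and suggest that a large or diverse population may approximate one. An $\epsilon$-cover of a $d$-dimensional strategy set has on the order of $\epsilon^{-d}$ points, so this does not explain the success of $n=2$. We ask how large the actual population must be, and what it converges to.

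The answer rests on a mechanism unrelated to covering. Let $f(x,y)=x^\top Ay$ be the probability that Player 2 wins. Take $n=2$ and one evaluation game per pairing. Then $x_i$ selects $y_1$ with probability $\frac12+\frac12(f(x_i,y_1)-f(x_i,y_2))$, so its expected gradient is
$$
A\bar y+\tfrac12(Aq)(Aq)^\top x_i,\qquad \bar y=\tfrac12(y_1+y_2),\quad q=y_1-y_2. \tag{1}
$$
The first term causes the usual rotation, and the second is a rank-one damping. This suggests three effects:

1. Rotation carries every orbit across the damped direction, unless rotation frequencies repeat.
2. Damping lasts only while the agents differ, and gradient noise keeps them apart.
3. The dynamics can come to rest with the mean at equilibrium and no member there.

Sec. 3 specifies the algorithm. Sec. 4 turns these effects into an exact threshold for $n$, a convergence rate, an impossibility result for individual agents, and a repair. None of the results assumes anything about the diversity of the population, and the equilibrium may be non-unique or lie on the boundary. Sec. 5 evaluates the threshold on the matrix games of [1].

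## 2 Related Work

The closest work is [1], which builds on the perturbation method of Kallio and Ruszczyński [3]. Its analysis allows general convex-concave payoffs, but needs the candidate-set assumption and growing sample sizes. The $K$-beam method [4] also descends against the worst of finitely many candidates, and its guarantee assumes that they track the true maximizers. Best-response ensembles [5] train the candidates specifically to approximate exploitability. We know of no earlier convergence theorem or population lower bound for the coupled dynamics of [1].

Last-iterate convergence under noise can be obtained by other means, including extragradient steps with two learning rates [6], mutation [7] and regularization [8]. Brown–von Neumann–Nash dynamics avoid regularization, with a guarantee up to a noise floor [9]. The rate in [8] is faster than ours. Our subject is what opponent selection achieves with plain gradient steps.

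Several ideas in our proofs come from elsewhere. Wang and Chizat [10] showed that a fixed, low-rank curvature term generically makes gradient descent-ascent locally convergent. Our games have no curvature. The population generates the damping, which is random and can vanish, and our conclusions are global. Multiplicity enters as it does in the Hautus observability test [11], and the corrector in Lemma 9 follows the hypocoercivity approach [12]. Our lower bound is related to the invariant subspace property of ensemble Kalman methods [13]. The pull toward the mean resembles elastic averaging [14].

## 3 Method

Let $X,Y$ be polytopes, and let $f(x,y)=x^\top Ay$ take values in $[0,1]$ on $X\times Y$. Player 2 wins a game between $x$ and $y$ with probability $f(x,y)$. Simplices give matrix games, and sequence-form polytopes give extensive-form games. Bounded rewards can be turned into wins and losses by rescaling and flipping a coin. We write $f^*$ for the value, and measure exploitability by
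$$
\operatorname{gap}(x,y)=\max_{y'\in Y}f(x,y')-\min_{x'\in X}f(x',y).
$$

**Algorithm 1 (population self-play).** The inputs are the population size $n$, a fixed sample size $m\ge1$, learning rates $\eta_k\in(0,1]$, and pull strengths $\lambda_k\in[0,\eta_k]$. Initialize $x_1,\dots,x_n\in X$ and $y_1,\dots,y_n\in Y$ arbitrarily. For $k=0,1,\dots$:

1. Let every pair $(x_i,y_j)$ play $m$ fresh independent games, and record the win rate $\hat f_{ij}$ of $y_j$.
2. Give $x_i$ the opponent $v_i=y_j$ that maximizes $\hat f_{ij}$. Give $y_j$ the opponent $u_j=x_i$ that minimizes $\hat f_{ij}$. Break ties uniformly at random.
3. Obtain estimates $\hat g_i$ of $Av_i$ and $\hat h_j$ of $A^\top u_j$.
4. With $\bar x=\frac1n\sum_i x_i$, $\bar y=\frac1n\sum_j y_j$ and Euclidean projections, update simultaneously:
$$
x_i\leftarrow\operatorname{Proj}_X\big(x_i-\eta_k\hat g_i-\lambda_k(x_i-\bar x)\big),\qquad
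y_j\leftarrow\operatorname{Proj}_Y\big(y_j+\eta_k\hat h_j-\lambda_k(y_j-\bar y)\big). \tag{2}
$$

With $\lambda_k=0$, this is Algorithm 1 of [1] with one inner update and the projected SGD of its matrix-game experiments. **We take $\lambda_k=0$ in every result except Theorem 4.** The mean $(\bar x^k,\bar y^k)$ involves only current policies. Playing it amounts to picking a random member of the population.

## 4 Convergence Analysis

We need one assumption on the gradient estimates. All proofs are in Appendix A.

**Assumption 1.** Given the past and the selected opponents, the $2n$ estimates are independent, unbiased and bounded by a constant. There is $c_0>0$ such that $\operatorname{Var}\langle e,\hat g_i\rangle\ge c_0|e|^2$ for every $e$ parallel to $X$, and likewise for $\hat h_j$ and $Y$.

In a matrix game, one extra game per learner provides such an estimate. Draw an action $l$ from the equal mixture $\pi$ of the learner's policy and the uniform policy, and let $J\in\{0,1\}$ indicate a win for Player 2. Put $(1+J)/\pi_l$ in coordinate $l$ and zero elsewhere, and subtract $\mathbf 1$. For $e\perp\mathbf 1$, the inner product of this estimate with $e$ has the sign of $e_l$ and magnitude at least $|e_l|$. Since $\pi$ is bounded below, the variance bound follows.

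**Definition 1.** Let $F$ and $G$ be the smallest faces of $X$ and $Y$ containing all optimal strategies. Let $\Pi_F,\Pi_G$ be the orthogonal projections onto their direction spaces, and put $B=\Pi_FA\Pi_G$. We denote by $r$ the largest multiplicity of a nonzero singular value of $B$, with $r=0$ if $B=0$.

**Theorem 1 (Exact population threshold).** *Under Assumption 1, let $\eta_k=\eta_0(k+1)^{-a}$ with $\frac12<a<\frac35$. Fix any $m$ and any initialization.*

*(a) If $2(n-1)\ge r$, then $(\bar x^k,\bar y^k)$ converges almost surely to a Nash equilibrium.*

*(b) If $2(n-1)<r$, then with positive probability no mixture of the agents approaches equilibrium:*
$$
\liminf_{k\to\infty}\ \min\big\{\operatorname{gap}(x,y):x\in\operatorname{conv}\{x_i^k\}_i,\ y\in\operatorname{conv}\{y_j^k\}_j\big\}>0 .
$$

Part (a) applies even if all agents start from the same policy. For a constant learning rate, as in the matrix-game experiments of [1], we obtain a quantitative version.

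**Theorem 2 (Constant learning rate).** *Under Assumption 1, let $2(n-1)\ge r$ and $\eta_k=\eta$. There is a constant $C$, independent of $\eta$, $K$ and the initialization, such that for all $K\ge\eta^{-2}$,*
$$
\frac1K\sum_{k<K}\mathbb E\operatorname{gap}(\bar x^k,\bar y^k)\le C\eta^{1/4}.
$$

The algorithm of [1] returns the individual agents. No population size guarantees their convergence, and the population's own estimate of the duality gap does not detect the failure.

**Theorem 3 (Individual agents).** *Under Assumption 1, let $r\ge1$, $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$. For every $n$, $m$ and initialization, $\max_{i,j}f(x_i^k,y_j^k)-\min_{i,j}f(x_i^k,y_j^k)\to0$ almost surely. Yet with positive probability,*
$$
\liminf_{k\to\infty}\ \min_{i,j}\operatorname{gap}(x_i^k,y_j^k)>0 .
$$

The failures in Theorems 1(b) and 3 need not be rare. For every $\delta>0$, each has probability at least $1-\delta$ on a nonempty open set of initializations, once $\sum\eta_k^2$ is small enough. A vanishing pull removes both.

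**Theorem 4 (Two agents suffice with a pull).** *Under Assumption 1, let $\eta_k=\eta_0(k+1)^{-a}$ with $\frac12<a<\frac{11}{20}$, and let $\lambda_k=\eta_0(k+1)^{-4/5}$. For every game, every $n\ge2$, every $m$ and every initialization, almost surely all pairs $(x_i^k,y_i^k)$ converge to one common Nash equilibrium.*

Finally, Theorem 1(a) depends on the tournament being noisy.

**Proposition 5 (Exact evaluation fails).** *Replace $\hat f_{ij}$ by $f(x_i,y_j)$ in Matching Pennies, $A=I_2$, and use bounded unbiased gradient estimates. For every $n\ge2$ and $\delta>0$, there is a nonempty open set of initializations with the following property. If $\sum\eta_k^2$ is small enough, then with probability at least $1-\delta$ we have $\operatorname{gap}(\bar x^k,\bar y^k)\ge\frac1{20}$ for all $k$.*

**Discussion.** The number $2(n-1)$ counts the independent differences between agents, $n-1$ for each player. Above the threshold, gradient noise makes these differences span each singular subspace often enough to damp it completely. Below the threshold, the expected dynamics conserve the volume spanned by the differences and the mean's offset from equilibrium.

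Theorem 3 does not contradict the theorems of [1]. It shows that the population need not satisfy their candidate-set assumption. It also concerns decaying learning rates, whereas the matrix-game plots in [1] use a constant one.

## 5 Examples

The table lists the four matrix games of [1], rescaled to win probabilities, and one further family.

| Game | $r$ | Smallest $n$ in Theorem 1(a) |
|---|---|---|
| Matching Pennies | 1 | 2 |
| Skewed Matching Pennies | 1 | 2 |
| Rock Paper Scissors | 2 | 2 |
| Extended Matching Pennies | 1 | 2 |
| $d$-sided Matching Pennies, $A=I_d$ | $d-1$ | $\lceil (d+1)/2\rceil$ |

For the three Matching Pennies games of [1], $B$ has rank one. For Rock Paper Scissors, it is a scaled rotation of a plane. For $A=I_d$, it equals $I-\mathbf 1\mathbf 1^\top/d$. Every $d\times d$ matrix game has $r\le d-1$, so $\lceil(d+1)/2\rceil$ is the exact worst-case population size.

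Typical games need far fewer agents. For each of the finitely many pairs of faces, repeated nonzero singular values occur only on a null set of matrices $A$. Hence $r\le1$ for almost every game, and two agents suffice regardless of its size.

## 6 Conclusion

With the learning rates of Theorem 1, adversarial population self-play needs exactly $1+\lceil r/2\rceil$ agents. The guarantee applies to the population mean, and a vanishing pull extends it to the members. Nonlinear convex-concave payoffs and the remaining exponents $a\in[\frac35,1]$ are left open.

## References

[1] Y. Zhong, Y. Zhou, J. Peng. Efficient competitive self-play policy optimization. arXiv:2009.06086, 2020.

[2] P. Mertikopoulos, C. Papadimitriou, G. Piliouras. Cycles in adversarial regularized learning. SODA, 2018.

[3] M. Kallio, A. Ruszczyński. Perturbation methods for saddle point computation. IIASA working paper, 1994.

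[4] J. Hamm, Y.-K. Noh. K-beam minimax: efficient optimization for deep adversarial learning. ICML, 2018.

[5] C. Martin, T. Sandholm. Computing equilibria by minimizing exploitability with best-response ensembles. arXiv:2301.08830, 2023.

[6] Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos. Explore aggressively, update conservatively: stochastic extragradient methods with variable stepsize scaling. NeurIPS, 2020.

[7] K. Abe, K. Ariu, M. Sakamoto, K. Toyoshima, A. Iwasaki. Last-iterate convergence with full and noisy feedback in two-player zero-sum games. arXiv:2208.09855, 2022.

[8] C. Fiegel, P. Ménard, T. Kozuno, M. Valko, V. Perchet. Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier. arXiv:2604.15242, 2026.

[9] T. Zhang, L. Stella. Teaching an old dynamics new tricks: regularization-free last-iterate convergence in zero-sum games via BNN dynamics. AAMAS, 2026.

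[10] G. Wang, L. Chizat. Local convergence of gradient methods for min-max games: partial curvature generically suffices. NeurIPS, 2023.

[11] M. Hautus. Controllability and observability conditions of linear autonomous systems. Indagationes Mathematicae, 1969.

[12] C. Villani. Hypocoercivity. Memoirs of the AMS, 2009.

[13] M. Iglesias, K. Law, A. Stuart. Ensemble Kalman methods for inverse problems. Inverse Problems, 2013.

[14] S. Zhang, A. Choromanska, Y. LeCun. Deep learning with elastic averaging SGD. NeurIPS, 2015.

[15] A. Goldman, A. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, 1956.

## A Proofs

### A.1 Notation and basic lemmas

Norms are Euclidean or Frobenius. The constants $c,C>0$ and those in $O(\cdot)$ may depend on the game, $n$, $m$ and Assumption 1. We usually drop the index $k$. This subsection allows $0\le\lambda\le\eta$.

The state is $w=(x_1,\dots,x_n,y_1,\dots,y_n)$. Its update is $\tilde w$ before projection and $w^+$ after projection, and both lie within $C\eta$ of $w$. We write $\Delta\Phi=\Phi(w^+)-\Phi(w)$, and $\mathbb E_k$ for expectation given the history before iteration $k$. We use the following fact repeatedly.

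**(M)** If $\sum\eta_k^2<\infty$ and $\Phi$ is Lipschitz, then $\Phi(w^k)-\sum_{l<k}\mathbb E_l\Delta\Phi$ is an $L^2$-bounded martingale, so it converges almost surely.

Every finite zero-sum game has an equilibrium in which each player gives positive probability to every pure best response (strict complementarity [15]). Apply this to the game whose pure strategies are the vertices of $X$ and $Y$. We obtain an equilibrium $(x^*,y^*)$ with $x^*$ in the relative interior of the face $\arg\min_Xf(\cdot,y^*)$. This face contains every optimal strategy, so it equals $F$. The same holds for $y^*$ and $G$.

Let $w^*$ be the state with all agents at $(x^*,y^*)$. Let $M_{ij}=f(x_i,y_j)$, with row means $M_{i\cdot}$ and column means $M_{\cdot j}$. Define the nonnegative quantities
$$
\begin{aligned}
V&=|w-w^*|^2, &
S&=\sum_i|x_i-\bar x|^2+\sum_j|y_j-\bar y|^2,\\
N&=\langle\tilde w-w^+,\,w^+-w^*\rangle, &
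D&=\sum_{i,j}\big[(M_{ij}-M_{i\cdot})^2+(M_{ij}-M_{\cdot j})^2\big],\\
L&=\sum_i\big(f(x_i,y^*)-f(x^*,y_i)\big),\quad &
b&=\eta(D+L)+\mathbb E_kN+\eta^2+\lambda^2/\eta .
\end{aligned}
$$
The quantity $b$ will absorb our error terms. Note that $\eta\sqrt D+\lambda\le2\sqrt{\eta b}$.

For $x\in X$, and symmetrically for Player 2,
$$
\Pi_FAy^*=0,\qquad |(I-\Pi_F)(x-x^*)|\le C\big(f(x,y^*)-f^*\big),\qquad |\Pi_F(\tilde x_i-x_i^+)|\le CN. \tag{3}
$$
The first relation holds because $f(\cdot,y^*)$ is constant on $F$. The second holds at vertices and extends by convexity. For the third, use the projection inequality $\langle\tilde x_i-x_i^+,x_i^+-x'\rangle\ge0$, with $x'$ ranging over a small ball around $x^*$ in $F$. From (3) we get
$$
\Pi_FAy_j=B(y_j-y^*)+O(L),\qquad M_{ij}=f^*+(x_i-x^*)^\top B(y_j-y^*)+O(L). \tag{4}
$$
Conditioning on the opponents and applying Assumption 1 gives, for every $e$ parallel to $X^n\times Y^n$,
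$$
\operatorname{Var}_k\langle e,\tilde w-w\rangle\ge c_0\eta^2|e|^2. \tag{5}
$$

We first describe the selection rule. For $\theta\in[0,1]^n$ with mean $\bar\theta$, let $p(\theta)$ be the law of the maximizing index among independent $\operatorname{Bin}(m,\theta_j)$ scores, with uniform tie-breaking.

**Lemma 6 (Noisy selection).** *The map $p$ is polynomial and commutes with permutations. There is $\kappa>0$ such that $\langle p(\theta)-\mathbf 1/n,\theta\rangle\ge\kappa|\theta-\bar\theta\mathbf 1|^2$.*

*Proof.* Only the inequality for $n\ge2$ needs proof. Its left side equals $\frac1n\sum_{j<l}(p_j-p_l)(\theta_j-\theta_l)$.

Let $\pi_j$ be the probability mass function of score $j$. Let $\omega(s)$ be the probability that a score $s$ is selected when it competes only with indices $3,\dots,n$. Ties between indices 1 and 2 cancel, so
$$
p_1-p_2=\sum_{s>t}\big(\pi_1(s)\pi_2(t)-\pi_1(t)\pi_2(s)\big)\,\omega(s).
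$$
If $\theta_1\ge\theta_2$, every summand is nonnegative, because $\theta_1(1-\theta_2)\ge\theta_2(1-\theta_1)$. By symmetry, all products $(p_j-p_l)(\theta_j-\theta_l)$ are nonnegative.

Now let $\theta_1$ be the largest entry and $\theta_2$ the smallest. If $\theta_1\ge\frac12$, the terms with $s=m$ give $p_1-p_2\ge(\theta_1^m-\theta_2^m)/n$. Otherwise, the terms with $t=0$ give $p_1-p_2\ge2^{-m(n-2)}\big((1-\theta_2)^m-(1-\theta_1)^m\big)$. In both cases $p_1-p_2\ge c(\theta_1-\theta_2)$. Since $|\theta-\bar\theta\mathbf 1|^2\le n(\theta_1-\theta_2)^2$, the claim follows. ∎

Let $P_{ij}$ be the conditional probability that $x_i$ selects $y_j$, and $Q_{ji}$ the probability that $y_j$ selects $x_i$. The rows of $P$ and $Q$ are obtained by applying $p$ to the rows of $M$ and the columns of $\mathbf 1\mathbf 1^\top-M$. Put $\tilde P=P-\mathbf 1\mathbf 1^\top/n$ and $\tilde Q=Q-\mathbf 1\mathbf 1^\top/n$. Their rows sum to zero. Since $p$ is Lipschitz and uniform at constant vectors,
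$$
|\tilde P|+|\tilde Q|\le C\sqrt D. \tag{6}
$$

**Lemma 7 (Energy).** $\ \mathbb E_k\Delta V\le-\lambda S-cb+C(\eta^2+\lambda^2/\eta)$.

*Proof.* The pull changes $V$ by $-\lambda(2-\lambda)S\le-\lambda S$, and the projection lowers it by at least $2N$. Up to $O(\eta^2)$, the expected contribution of the gradient step is $-2\eta$ times
$$
\sum_{i,j}(\tilde P_{ij}-\tilde Q_{ji})M_{ij}+\sum_{i,j}P_{ij}\big(f^*-f(x^*,y_j)\big)+\sum_{i,j}Q_{ji}\big(f(x_i,y^*)-f^*\big). \tag{7}
$$
The first sum is at least $\kappa D$ by Lemma 6, and the other two are nonnegative. If all entries of $P$ and $Q$ are at least $\frac1{2n}$, those two sums add up to at least $L/2$. Otherwise (6) gives $D\ge c$, and hence $D\ge c'L$ because $L$ is bounded. So (7) is at least $c(D+L)$ in either case. ∎

Next we separate the rotation frequencies. Let $\sigma>0$ be a singular value of $B$ with multiplicity $r_\sigma$, and let $U_\sigma,U'_\sigma$ hold matching orthonormal left and right singular vectors. Define
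$$
\xi_i=U_\sigma^\top(x_i-x^*),\qquad \zeta_j=U_\sigma'^\top(y_j-y^*).
$$
Let $H$ be an $n\times(n-1)$ matrix whose columns form an orthonormal basis of $\mathbf 1^\perp$, and set
$$
W=\big[(\xi_1\cdots\xi_n)H,\ (\zeta_1\cdots\zeta_n)H\big]\in\mathbb R^{r_\sigma\times2(n-1)},\qquad z=\bar\xi+\mathrm i\,\bar\zeta\in\mathbb C^{r_\sigma},\qquad o=W^\top z .
$$
Thus $W$ records the differences between agents, and $z$ records the offset of the mean. We add the subscript $\sigma$ when needed, and put $Z=\sum_\sigma|z_\sigma|$.

**Lemma 8 (Dynamics at one frequency).** *There are a real matrix $\Gamma$ with trace zero and a complex vector $\gamma$, both $O(\sqrt D)$, such that*
$$
\mathbb E_k\Delta W=W(\eta\sigma\Gamma-\lambda I)+O(b),\qquad \mathbb E_k\Delta z=\eta\sigma(\mathrm iz+W\gamma)+O(b), \tag{8}
$$
$$
\mathbb E_k\Delta o=\mathrm i\eta\sigma o+(\eta\sigma\Gamma-\lambda I)^\top o+\eta\sigma W^\top W\gamma+O(b). \tag{9}
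$$
*The same formulas hold for the increments before projection.*

*Proof.* By (3) and (4), with or without the projection,
$$
\begin{aligned}
\mathbb E_k\Delta\xi_i&=-\eta\sigma\textstyle\sum_jP_{ij}\zeta_j-\lambda(\xi_i-\bar\xi)+O(b),\\
\mathbb E_k\Delta\zeta_j&=\eta\sigma\textstyle\sum_iQ_{ji}\xi_i-\lambda(\zeta_j-\bar\zeta)+O(b).
\end{aligned} \tag{10}
$$
Substitute $P^\top=\mathbf 1\mathbf 1^\top/n+HH^\top\tilde P^\top$ and the same identity for $Q$. This gives (8) with
$$
\Gamma=\begin{pmatrix}0&H^\top\tilde Q^\top H\\-H^\top\tilde P^\top H&0\end{pmatrix},\qquad
\gamma=\frac1n\begin{pmatrix}\mathrm iH^\top\tilde Q^\top\mathbf 1\\-H^\top\tilde P^\top\mathbf 1\end{pmatrix}.
$$
The product rule gives (9), since its second-order term is $O(\eta^2)$. ∎

The tournament sees only a sum over all frequencies. The next lemma recovers each frequency from that sum.

**Lemma 9 (Separating frequencies).** *Let $\beta=b+\eta\sum_\sigma|o_\sigma|^2$. For every interval $\mathcal I$ of iterations,*
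$$
\mathbb E\sum_{k\in\mathcal I}(\beta_k+\lambda_kS_k)\le C\Big(1+\sum_{k\in\mathcal I}(\eta_k^2+\lambda_k^2/\eta_k)\Big). \tag{11}
$$

*Proof.* Summing Lemma 7 proves the bound for $b+\lambda S$.

Fix a coordinate $l\le n-1$. By (4) and $\sum_iH_{il}=0$,
$$
\operatorname{Im}\sum_\sigma\sigma o_{\sigma,l}=\frac1n\sum_{i,j}H_{il}M_{ij}+O(L)=O(\sqrt D+L).
$$
For a coordinate $l\ge n$, the same bound holds for the real part. Put $\alpha_\sigma=-\mathrm i\sigma o_{\sigma,l}$ in the first case and $\alpha_\sigma=\sigma o_{\sigma,l}$ in the second. Let $\alpha_{-\sigma}$ be the complex conjugate of $\alpha_\sigma$. As $\omega$ ranges over the distinct numbers $\pm\sigma$, we then have
$$
\sum_\omega\alpha_\omega=O(\sqrt D+L),\qquad \mathbb E_k\Delta\alpha_\omega=\mathrm i\eta\omega\alpha_\omega+O(\sqrt{\eta b}+b),
$$
where the second relation is (9). Consider the bounded real function
$$
\Psi=\sum_{\omega\ne\omega'}\frac{\alpha_\omega\alpha_{-\omega'}}{\mathrm i(\omega-\omega')} .
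$$
The product rule and Young's inequality give
$$
\mathbb E_k\Delta\Psi=\eta\Big(\big|\textstyle\sum_\omega\alpha_\omega\big|^2-|\alpha|^2\Big)+O\big(|\alpha|\sqrt{\eta b}+b\big)\le-\tfrac12\eta|\alpha|^2+Cb .
$$
Sum over $k\in\mathcal I$ and over $l$. ∎

The rotation in (8) is orthogonal to $z$, and $|z^{\mathsf H}W\gamma|\le C|o|\sqrt D$. Therefore
$$
\operatorname{Re}\big(z^{\mathsf H}\,\mathbb E_k\Delta z\big)=O(\beta). \tag{12}
$$

It remains to handle deviations outside the equilibrium faces. For a vertex $x$ of $X$, define
$$
\delta_x=f^*-f(x,\bar y),\qquad e_x=(I-\Pi_F)(x-x^*),\qquad \ell_x=\langle e_x,\bar x-x^*\rangle .
$$
By (3), $\ell_x=O(L)$. For vertices $y$ of $Y$, put $\delta_y=f(\bar x,y)-f^*$ and define $\ell_y$ symmetrically. Then $\operatorname{gap}(\bar x,\bar y)=\max_x\delta_x+\max_y\delta_y$.

**Lemma 10 (Reduction to the offsets).** *For every vertex of $X$, and likewise of $Y$,*
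$$
\mathbb E_k\Delta\ell_x\ge\eta\delta_x-C(\eta Z+\eta\sqrt D+b). \tag{13}
$$
*Suppose also that $\sum\eta_k=\infty$ and $\sum(\eta_k^2+\lambda_k^2/\eta_k)<\infty$. Then almost surely $D\to0$, $L\to0$ and every $|z_\sigma|$ converges. Almost surely on the event $Z\to0$, the mean converges to a Nash equilibrium.*

*Proof.* The projection inequality gives $\langle\tilde x_i-x_i^+,x-x^*\rangle\le N$. Together with (3), this shows that projection lowers $\ell_x$ by at most $CN$. The pull does not move the mean. By (4) and (6), the gradient step contributes
$$
-\eta\,e_x^\top A\bar y+O(\eta\sqrt D)=\eta\delta_x+O\big(\eta(Z+L+\sqrt D)\big)
$$
in expectation. This proves (13).

Under the summability conditions, (11) gives $\sum\beta_k<\infty$ almost surely. In particular $\sum\eta_k(D_k+L_k)<\infty$, so $\liminf(D+L)=0$. The increments of $D+L$ are $O(\eta_k)$, so each late passage from $\epsilon$ to $2\epsilon$ adds a fixed positive amount to that sum. Hence $D+L\to0$. Convergence of $|z_\sigma|^2$ follows from (12) and (M).

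Now suppose $Z\to0$. The components of $\bar x-x^*$ in the range of $B$ and orthogonal to $F$ tend to zero. In a remaining direction $e$, parallel to $F$ with $B^\top e=0$, the drift is $O(b)$ by (3) and (4). So $\bar x$ converges by (M), and so does $\bar y$.

If some $\delta_x$ had a limit $\delta>0$, then (13) and Young's inequality would give $\mathbb E_k\Delta\ell_x\ge\eta\delta/2-C(1+1/\delta)b$ for all large $k$. By (M), the bounded sequence $\ell_x$ would tend to infinity, which is impossible. The same applies to $\delta_y$, so the limit has gap zero. ∎

### A.2 Proof of Theorem 1(a) and Theorem 2

Here $\lambda=0$. Fix $\sigma$, so that $r_\sigma\le2(n-1)$. The smallest of the $r_\sigma$ singular values of $W$ then satisfies $|o|\ge s_{\min}(W)|z|$. Since Lemma 9 controls $o$, we must show that $s_{\min}(W)$ is rarely small. We use a difference of smoothed nuclear norms:
$$
g_s(W)=\operatorname{tr}(WW^\top+s^2I)^{1/2},\qquad \phi=g_s-g_R,\qquad 0<s\le R .
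$$
The function $\phi$ is $C$-Lipschitz and satisfies $|\phi|\le CR$.

**Lemma 11 (Noise restores diversity).** *There is $C_1$ such that, whenever $C_1\eta\le s\le R$,*
$$
\mathbb E_k\Delta\phi\ge c\,\frac{\eta^2}s\,\mathbb 1\{s_{\min}(W)\le s\}-C\Big(\frac{\eta^2}R+R\sqrt{\eta b}+b\Big).
$$

*Proof.* Let $E$ be the increment of $W$ before projection, and choose $C_1$ so that $|E|\le C_1\eta$. By (3), projection changes $\phi$ by $O(N)$. Take a singular value decomposition $W=\sum_{l\le r_\sigma}s_le_le_l'^\top$ with $s_1=s_{\min}(W)$, and put $h_s(t)=\sqrt{t^2+s^2}$.

The value $g_s(W')$ is the nuclear norm of $[W',sI]$. Test this matrix against the orthonormal families $e_l$ and $(\cos\vartheta_l\,e_l',\ \sin\vartheta_l\,e_l)$, and optimize the angles. This gives
$$
g_s(W')\ge\sum_lh_s(e_l^\top W'e_l'),
$$
with equality at $W'=W$. The function $h_s$ is convex, and $h_s''\ge c/s$ on $[-2s,2s]$. Since $\nabla g_s(W)=\sum_lh_s'(s_l)e_le_l'^\top$, we obtain
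$$
g_s(W+E)\ge g_s(W)+\langle\nabla g_s(W),E\rangle+\frac cs\,\mathbb 1\{s_1\le s\}\,(e_1^\top Ee_1')^2 .
$$
By (5), the last square has conditional mean at least $c_0\eta^2$. In the other direction, concavity of the trace of the matrix square root gives
$$
g_R(W+E)\le g_R(W)+\langle\nabla g_R(W),E\rangle+|E|^2/(2R).
$$

Finally, $0\le t(h_s'(t)-h_R'(t))\le t(1-h_R'(t))\le R$ for $t\ge0$, so $|W^\top\nabla\phi(W)|\le CR$. Hence (8) yields
$$
\langle\nabla\phi,\mathbb E_kE\rangle=\eta\sigma\langle W^\top\nabla\phi,\Gamma\rangle+O(b)=O(R\sqrt{\eta b}+b).
$$
Combining these bounds proves the lemma. ∎

For a window of $K$ consecutive iterations, let $\operatorname{Av}[\cdot]$ denote expectation averaged over the window.

**Lemma 12 (Tail bound).** *Suppose $\eta/2\le\eta_k\le\eta\le1$ throughout the window, and put $\mu=1+1/(K\eta^2)$. Then for $0<t\le1$,*
$$
\operatorname{Av}\big[\mathbb 1\{|z|\ge t\}\big]\le C\mu\,\eta^{1/3}t^{-4/3}.
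$$

*Proof.* Put $s=(\eta/t)^{1/3}$, so the claimed bound is $C\mu s/t$. We may assume that $s/t$ is below a small constant, since the claim is otherwise trivial. Then $\eta=s^3t\le s/C_1$. By (11), $\operatorname{Av}[\beta]\le C\mu\eta^2$.

Let $\chi=h(|z|^2/t^2)$, where $h$ is a fixed smooth function with values in $[0,1]$, equal to $0$ on $[0,\frac14]$ and to $1$ on $[1,\infty)$. We will bound $\pi=\operatorname{Av}[\chi]$. We have $|\Delta\chi|\le C\eta/t$, and (12) with Taylor's theorem gives $|\mathbb E_k\Delta\chi|\le C\beta/t^2$.

*Steps with $s_{\min}>s$.* On these steps $\chi>0$ forces $|o|\ge st/2$. Hence
$$
\operatorname{Av}\big[\chi\mathbb 1\{s_{\min}>s\}\big]\le\frac{C\operatorname{Av}[\beta]}{\eta s^2t^2}\le C\mu\,\frac st .
$$

*Steps with $s_{\min}\le s$.* Expand $\Delta(\chi\phi)=\chi\Delta\phi+\phi\Delta\chi+\Delta\chi\,\Delta\phi$ and apply Lemma 11:
$$
\mathbb E_k\Delta(\chi\phi)\ge c\,\frac{\eta^2}s\,\chi\mathbb 1\{s_{\min}\le s\}-C\Big(\frac{\chi\eta^2}R+\chi R\sqrt{\eta\beta}+\beta+\frac{R\beta}{t^2}+\frac{\eta^2}t\Big).
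$$
The left side telescopes, so its average is at most $CR/K\le CR\mu\eta^2$. Multiply by $s/\eta^2$ and use Cauchy–Schwarz:
$$
\operatorname{Av}\big[\chi\mathbb 1\{s_{\min}\le s\}\big]\le C\Big(\frac sR\,\pi+sR\sqrt{\frac{\pi\mu}\eta}+\mu s+\mu\,\frac{sR}{t^2}+\frac st\Big).
$$

Take $R$ to be a large constant multiple of $s$, and note that $s^2/\sqrt\eta=\sqrt{s/t}$. Adding the two cases gives
$$
\pi\le\tfrac12\pi+C\sqrt{\pi\mu s/t}+C\mu s/t .
$$
Hence $\pi\le C\mu s/t$. ∎

*Proof of Theorem 1(a).* Apply Lemma 12 to the window $[K,2K)$ with $\eta=\eta_K$. Since $a<\frac35$,
$$
\mu\eta^{1/3}=\eta^{1/3}+K^{-1}\eta^{-5/3}\to0\quad\text{as }K\to\infty .
$$
By Lemma 10, $|z_\sigma|$ has an almost sure limit. Fatou's lemma shows that this limit exceeds any $t>0$ with probability zero. So $Z\to0$ almost surely, and Lemma 10 completes the proof. If $r=0$, then $Z=0$ and Lemma 10 applies directly. ∎

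*Proof of Theorem 2.* On the window $[0,K)$ we have $\mu\le2$. Since $z_\sigma$ is bounded, Lemma 12 gives
$$
\operatorname{Av}[Z]\le C\int_0^1\min\{1,\eta^{1/3}t^{-4/3}\}\,dt\le C\eta^{1/4}.
$$
By (11), we also have $\operatorname{Av}[b]\le C\eta^2$ and $\operatorname{Av}[D+L]\le C\eta$.

Fix a vertex $x$ and put $\psi=\min\{1,(\delta_x)_+/\sqrt\eta\}$. Then $|\Delta\psi|\le C\sqrt\eta$ and $|\ell_x(w^+)|\le C(L+\eta)$. So (13) gives
$$
\mathbb E_k\Delta(\psi\ell_x)\ge\eta\psi\delta_x-C\big(\eta Z+\eta\sqrt D+b+\sqrt\eta\,(L+\eta)\big).
$$
The left side averages to $O(1/K)=O(\eta^2)$, and hence $\operatorname{Av}[\psi\delta_x]\le C\eta^{1/4}$. Now use $(\delta_x)_+\le\psi\delta_x+\sqrt\eta$ and sum over the vertices of both polytopes. ∎

### A.3 Proof of Theorem 1(b) and Theorem 3

Here $\lambda=0$, $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$. Both results follow from one lemma, which also gives the high-probability statement after Theorem 3.

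**Lemma 13 (Trapping).** *Let $\Phi_1,\dots,\Phi_J$ be homogeneous polynomials of degree $q\ge2$ in $w-w^*$, with*
$$
\mathbb E_k\Delta\Phi_j\le C\big(V^{(q-1)/2}\,b+\eta^2\big).
$$
*Suppose they are all negative at $w^*+e$, for some unit vector $e$ parallel to $F^n\times G^n$. Then the event $\limsup_k\max_j\Phi_j(w^k)<0$ has positive probability from every initialization. For each $\delta>0$, it has probability at least $1-\delta$ from a nonempty open set of initializations, provided $\sum\eta_k^2$ is small enough.*

*Proof.* Choose $c_1\in(0,1)$ so that every $\Phi_j\le-2c_1$ within distance $c_1$ of $w^*+e$. For small $\rho>0$, the point $w^\circ=w^*+\rho e$ is feasible. Put $d=|w-w^\circ|$.

*Step 1: staying trapped.* Condition on the history at a time $k_0$ with $d<c_1\rho$ and $\tau:=\sum_{k\ge k_0}\eta_k^2\le\rho^{2q+2}$. By Lemma 7, $V_k+C\sum_{l\ge k}\eta_l^2$ is a nonnegative supermartingale, and $\mathbb E\sum_{k\ge k_0}b_k\le C\rho^2$. By the maximal and Markov inequalities, with probability at least $1-C/\Lambda$,
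$$
\sup_{k\ge k_0}V_k\le\Lambda\rho^2\qquad\text{and}\qquad\sum_{k\ge k_0}b_k\le\Lambda\rho^2 .
$$
By Doob's inequality, the martingale parts of all $\Phi_j$ after time $k_0$ stay below $\rho^{q+1/2}$ with probability at least $1-C\rho$. On these events, for all $k\ge k_0$,
$$
\Phi_j(w^k)\le-2c_1\rho^q+C(\Lambda\rho^2)^{(q+1)/2}+C\tau+\rho^{q+1/2}.
$$
Take $\Lambda$ large and then $\rho$ small. The right side is then at most $-c_1\rho^q$, and the events have joint probability at least $1-\delta$. The choice $k_0=0$ proves the second claim.

*Step 2: reaching the trap.* Suppose $d\ge c_1\rho/2$, and let $T=\langle\tilde w-w,w-w^\circ\rangle/(\eta d)$. Since (7) is nonnegative, $\mathbb E_k\langle\tilde w-w,w-w^*\rangle\le0$. By the first relation in (3), $|\mathbb E_k\langle\tilde w-w,e\rangle|\le C\eta(d+\rho)$. Therefore $\mathbb E_kT\le C\rho$.

Also $|T|\le C$, and $\operatorname{Var}_kT\ge c_0$ by (5). The negative part of $T-\mathbb E_kT$ is thus bounded and has mean at least $c$. So $T\le\mathbb E_kT-c/2$ with probability at least $c'$, where $c,c'$ do not depend on $\rho$. For small $\rho$ and large $k$, this event implies $\Delta(d^2)\le-c_2\rho\eta_k$ for a constant $c_2>0$, because projection cannot increase $d$.

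Call a step *good* if it starts with $d<c_1\rho/2$ or achieves this decrease. Choose $k_1$ so large that all later steps are good with conditional probability at least $c'$, are shorter than $c_1\rho/2$, and satisfy $\sum_{k\ge k_1}\eta_k^2\le\rho^{2q+2}$. Then choose $k_0$ so that $c_2\rho\sum_{k_1\le k<k_0}\eta_k$ exceeds the squared diameter of the state space.

With positive probability, all steps in $[k_1,k_0)$ are good. In that case $d$ drops below $c_1\rho/2$ at some time, and stays below $c_1\rho$ from then until $k_0$. Step 1 now applies. ∎

We also need a lower bound on the gap:
$$
|B^\top(x-x^*)|+|B(y-y^*)|\le C\operatorname{gap}(x,y). \tag{14}
$$
To see this, note that $f^*\le f(x,y^*)$ and $f(x,y')\le f^*+\operatorname{gap}(x,y)$ for all $y'\in Y$. Letting $y'$ range over a ball around $y^*$ in $G$ gives $|\Pi_GA^\top x|\le C\operatorname{gap}(x,y)$. By (3), $\Pi_GA^\top x$ differs from $B^\top(x-x^*)$ by $O(\operatorname{gap}(x,y))$. The second term is symmetric.

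*Proof of Theorem 1(b).* Choose $\sigma$ with $r_\sigma\ge2n-1$. Let $\Theta$ be the determinant of the first $2n-1$ rows of $[W,z]$. By (8),
$$
\mathbb E_k\Delta[W,z]=\eta\sigma\,[W,z]\begin{pmatrix}\Gamma&\gamma\\0&\mathrm i\end{pmatrix}+O(b).
$$
The last matrix has trace $\mathrm i$. So the derivative of $\Theta$ along the main term is $\mathrm i\eta\sigma\Theta$, and the derivative of $|\Theta|^2$ is zero. By Taylor's theorem, $\Phi=-|\Theta|^2$ satisfies the drift condition of Lemma 13 with $q=4n-2$. A suitable direction $e$ exists, because directions parallel to $F^n\times G^n$ realize every value of $(W,z)$.

Hence $\liminf|\Theta|>0$ with positive probability. Let $x$ and $y$ be any mixtures of the agents. Then
$$
z':=U_\sigma^\top(x-x^*)+\mathrm i\,U_\sigma'^\top(y-y^*)
$$
differs from $z$ by a complex combination of the columns of $W$. Replacing $z$ by $z'$ therefore leaves the determinant unchanged. So $|\Theta|\le C|z'|\le C\operatorname{gap}(x,y)$ by (14). ∎

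*Proof of Theorem 3.* The first claim is $D\to0$, from Lemma 10. For $n=1$ the second claim was just proved, so let $n\ge2$. In this proof $\xi_i$ and $\zeta_j$ stack the coordinates of all frequencies. The symbol $\simeq$ denotes equality up to $O(\sqrt V\,b+\eta^2)$.

Put $\Phi_0=n|\bar\xi|^2+\sum_j|\zeta_j|^2$. When we apply (10), the uniform parts of $P$ and $Q$ cancel. Substituting (4) costs $O(\eta\sqrt D\,L)$, which is admissible because $D\le CV$. This gives
$$
\mathbb E_k\Delta\Phi_0\simeq2\eta\sum_{i,j}\big(\tilde Q_{ji}M_{ij}-\tilde P_{ij}M_{\cdot j}\big).
$$
Write $M_{ij}=M_{\cdot\cdot}+\alpha_i+\alpha'_j+\varepsilon_{ij}$, where $\alpha$, $\alpha'$ and all rows and columns of $\varepsilon$ sum to zero. Then $D=n|\alpha|^2+n|\alpha'|^2+2|\varepsilon|^2$, and Lemma 6 gives
$$
\sum_{i,j}\tilde Q_{ji}M_{ij}\le-\kappa\big(n|\alpha|^2+|\varepsilon|^2\big).
$$
The Jacobian of $p$ at $f^*\mathbf 1$ commutes with permutations, so it acts on $\mathbf 1^\perp$ as a scalar $\kappa'$. Since $B\ne0$ forces $0<f^*<1$, Lemma 6 gives $\kappa'\ge\kappa$. As $M_{ij}-f^*=O(\sqrt V)$, we have $\tilde P_{ij}=\kappa'(\alpha_j'+\varepsilon_{ij})+O(\sqrt{VD})$, and therefore
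$$
\sum_{i,j}\tilde P_{ij}M_{\cdot j}=\kappa'n|\alpha'|^2+O(\sqrt V\,D).
$$
Altogether, $\mathbb E_k\Delta\Phi_0\le-\kappa\eta D+C(\sqrt V\,b+\eta^2)$. In the same way,
$$
\mathbb E_k\Delta|\xi_i-\bar\xi|^2\simeq-2\eta\sum_j\Big(\tilde P_{ij}-\frac1n\sum_l\tilde P_{lj}\Big)(M_{ij}-M_{\cdot j})=O(\eta D).
$$

For a large constant $\Lambda\ge2$, the forms $\Phi_i=\Lambda\Phi_0-|\xi_i-\bar\xi|^2$, $i=1,\dots,n$, thus satisfy the drift condition of Lemma 13 with $q=2$. They are all negative when every $\zeta_j=0$, $\bar\xi=0$ and every $\xi_i\ne0$. Moreover,
$$
\Phi_i\ge2|\bar\xi|^2-|\xi_i-\bar\xi|^2\ge-2|\xi_i|^2 .
$$
So with positive probability $\liminf_k\min_i|\xi_i|>0$, and (14) completes the proof. ∎

### A.4 Proof of Theorem 4

The matrix $W$ may now have too few columns for the argument of A.2, so we work directly with $o=W^\top z$. Noise moves $o$ in proportion to $|z|$. Lemma 9 says that $o$ nevertheless stays small, while the pull makes the restoring term $W^\top W\gamma$ too weak to account for this. We deduce that $z$ is small. Constants here may also depend on $\eta_0$ and $a$.

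*Proof.* The schedules satisfy $\sum(\eta_k^2+\lambda_k^2/\eta_k)<\infty$. Fix $\sigma$ and a window $[K,2K)$ with $K$ large. On it, $\eta_k\asymp K^{-a}$ and $\lambda_k\asymp K^{-4/5}$, so (11) gives
$$
\operatorname{Av}[b]\le C/K,\qquad \operatorname{Av}[|o|^2]\le CK^{a-1},\qquad \operatorname{Av}[S^2]\le C\operatorname{Av}[S]\le CK^{-1/5}. \tag{15}
$$
Put $s=K^{-9/40}$ and $\varphi(o)=s^2h(|o|^2/s^2)$. Here $h$ is a fixed smooth function that equals the identity on $[0,4]$ and is constant on $[5,\infty)$. Then $|\varphi|\le Cs^2$, $|\nabla\varphi|\le Cs$ and $|\nabla^2\varphi|\le C$. Projection changes $\varphi$ by $O(sN)$. We expand $\varphi$ in the increment $E$ of $o$ before projection, which satisfies $|E|\le C\eta\le s$.

*First-order term.* The gradient of $\varphi$ is a real multiple of $o$ and vanishes for $|o|>3s$. It is therefore orthogonal to the rotation in (9). Since $|W|^2\le S$, the expected first-order term is $O\big(s(s+S)\sqrt{\eta b}+sb\big)$.

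*Remainder.* The remainder equals $|E|^2$ if $|o|\le s$, and is $O(\eta^2)$ otherwise. As functions of $w$, the real and imaginary parts of the first coordinate of $o$ have gradients parallel to $F^n\times G^n$. Their norms are at least $|\bar\xi|$ and $|\bar\zeta|$, as one sees by varying only the first column of $W$. So (5) gives $\mathbb E_k|E|^2\ge c\eta^2|z|^2-C\eta^4$.

Using $\mathbb 1\{|o|>s\}\le|o|^2/s^2$ and $\eta^4\le sb$, we obtain
$$
\mathbb E_k\Delta\varphi\ge c\eta^2|z|^2-C\Big(\frac{\eta^2|o|^2}{s^2}+s(s+S)\sqrt{\eta b}+sb\Big).
$$
The left side averages to $O(s^2/K)$. By (15) and Cauchy–Schwarz,
$$
\operatorname{Av}[|z|^2]\le C\big(K^{a-11/20}+K^{3a/2-33/40}+K^{2a-49/40}\big).
$$
This tends to zero because $a<\frac{11}{20}$. By Lemma 10 and bounded convergence, $Z\to0$ almost surely, and the mean converges to a Nash equilibrium.

By Lemma 7 and supermartingale convergence, $V$ converges almost surely. Hence so does $S=V-n|\bar x-x^*|^2-n|\bar y-y^*|^2$. Since $\sum\lambda_kS_k<\infty$ and $\sum\lambda_k=\infty$, its limit is zero. Every agent therefore has the same limit as the mean. ∎

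### A.5 Proof of Proposition 5

*Proof.* Write $x_i=(\frac12+\xi_i,\frac12-\xi_i)$ and $y_j=(\frac12+\zeta_j,\frac12-\zeta_j)$. Then $f(x_i,y_j)=\frac12+2\xi_i\zeta_j$ and $\operatorname{gap}(\bar x,\bar y)=|\bar\xi|+|\bar\zeta|$. Projection clips each of these coordinates to $[-\frac12,\frac12]$.

Start within $\epsilon<0.01$ of the values $\xi_i=0$, $\zeta_1=-0.1$ and $\zeta_j=0.3$ for $j\ge2$. Let $\tau$ be the first time that some $\zeta_j$ is more than $0.05$ from its listed value. Before $\tau$, we have $\bar\zeta\ge0.05$ and $\max_j\xi_i\zeta_j\ge0.05|\xi_i|$. Exact selection therefore gives $\mathbb E_k\Delta(\xi_i^2)\le-0.1\,\eta|\xi_i|+C\eta^2$, and so
$$
\mathbb E\sum_{k<\tau}\eta_k\sum_i|\xi_i^k|\le C\Big(\epsilon^2+\sum_k\eta_k^2\Big).
$$
For small learning rates, no $\zeta_j$ is clipped up to time $\tau$. Its drift is at most $\eta_k\sum_i|\xi_i^k|$ in absolute value, and its martingale part has variance at most $C\sum\eta_k^2$. The inequalities of Markov and Doob give $\Pr(\tau<\infty)\le C(\epsilon^2+\sum\eta_k^2)$, which can be made smaller than $\delta$. ∎

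**Remark 1.** The proofs of Theorems 1–4 use the selection rule only through its symmetry, its $C^2$ smoothness and the inequality of Lemma 6. They therefore also cover softmax selection on exact payoffs at any fixed positive temperature.

**Remark 2.** The constants depend on the game, in particular on the spacing between distinct singular values of $B$. Our bound on $\kappa$ also deteriorates with $m$ and $n$. The threshold in Theorem 1 is exact, but we do not claim that the exponent $\frac14$ or the ranges of $a$ are optimal.
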